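# Sharp error exponents for deep thermalization from state designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close to Haar-random is the ensemble left by measuring part of a state design? Ghosh, Mirani, Quek and Xu showed that a global $2k$-design with a large bath leaves a $k$-design on the unmeasured subsystem, up to trace-norm error $\mathcal O(N_A^{-1/2})$ in its dimension $N_A$. We determine the worst-case error over exact global $t$-designs for all fixed $t$ and $k\ge2$, as $N_A\to\infty$ with a bath of dimension at least $N_A^{t+1}$ measured in a fixed basis. For $t<2k$ the error tends to $2$, its largest possible value. For $t\ge 2k$ it is of order $N_A^{-\gamma}$, where $\gamma=\min\{m-k+\frac12,\frac{m+1}2\}$ and $m=\lfloor t/2\rfloor$. The rate $N_A^{-1/2}$ is therefore optimal for $2k$-designs, and there is a second threshold at $t=4k$. Each extra pair of global moments gains a factor $N_A$ up to that threshold, and only $\sqrt{N_A}$ beyond it. Our examples persist for arbitrarily large baths. In particular, no fixed design order forces the projected ensemble of a single qubit to converge to a $2$-design.

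---

Measuring most of a many-body state leaves a random pure state on the remaining qubits. When the moments of this *projected ensemble* approach the Haar moments, the system is said to deeply thermalize [1, 2]. State designs are a standard model of scrambled states, so it is important to know how much deep thermalization the design property implies.

Cotler et al. [1] gave the first guarantee, using a global design order that grows with the bath. Ghosh, Mirani, Quek and Xu [3] showed that order $2k$ suffices for an approximate projected $k$-design. Mok, Haug, Ho and Preskill [4] proved a version for relative-error designs. Both proofs replace the normalization of the projected states by a constant, at a cost of order $k/\sqrt{N_A}$ that does not decrease with the bath. In the other direction, Ref. [3] constructs a $(2k-1)$-design whose projected $k$-th moment stays a positive distance from Haar at fixed $N_A$.

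These results concern different scales of error. For a large bath, the distance in the counterexample of Ref. [3] is $\mathcal O(N_A^{-k/2})$ (SM B), well inside the accuracy promised for $2k$-designs. To our knowledge, a failure of order one below $2k$ was known only for $k=2$, from stabilizer states [4, 5], and the cost $N_A^{-1/2}$ was not known to be necessary. We therefore ask:

> *What accuracy does a global $t$-design guarantee for the $k$-th projected moment?*

*a. Below order $2k$, projection can fail completely.* For every $k\ge2$ we construct an exact $(2k-1)$-design whose projected $k$-th moment becomes perfectly distinguishable from Haar as both subsystems grow. At fixed $k$, the factor of two cannot be avoided by tolerating any constant error less than $2$.

*b. At every higher order, an error remains that no bath removes.* For each $t\ge2k$ we construct an exact $t$-design with error at least $cN_A^{-\gamma}$, however large the bath is. The example of Ref. [3] biases the projected states independently of their probabilities, as does a construction in Ref. [6] that draws them from a design. Our examples correlate each state with its probability. The global design controls moments weighted by high powers of that probability, whereas the Born rule weights them by its first power.

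*c. These examples are the worst possible.* We prove a matching guarantee for every exact $t$-design when $N_B\ge N_A^{t+1}$. Polynomial approximations of the normalization appear in Refs. [1, 7]. A Taylor approximation alone gains $\sqrt{N_A}$ per pair of global moments. We find a second gain of the same size, which ends at $t=4k$.

**Our setup** — Subsystems $A$ and $B$ have $n_A,n_B\ge1$ qubits and dimensions $N_A,N_B$. The bath $B$ is measured in the computational basis. For a global state $\Phi$, put

$$|\tilde\Phi_z\rangle=(\mathbb I_A\otimes\langle z|)|\Phi\rangle,\qquad q_z=\|\tilde\Phi_z\|^2,\qquad |\Phi_z\rangle=|\tilde\Phi_z\rangle/\sqrt{q_z}.$$

The error of its projected ensemble is

$$\delta_k(\Phi)=\Big\|\sum_z q_z(|\Phi_z\rangle\langle\Phi_z|)^{\otimes k}-\rho^{(k)}_{\rm Haar}\Big\|_1\in[0,2].$$

An exact $t$-design is a probability measure on global states whose $t$-th moment equals the Haar moment. Throughout, $k\ge2$ and $m=\lfloor t/2\rfloor$. Positive constants $c,C$, and those implicit in $\mathcal O(\cdot)$, depend only on $k$ and $t$.

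**Projection fails maximally below $2k$** — We begin with design orders below the threshold.

**Theorem 1.** *For all $k\ge2$, $n_A$ and $n_B$, there is an exact $(2k-1)$-design such that*

$$\Pr_\Phi\Big[\delta_k(\Phi)\ge2-CN_A^{-1/(2k-1)}\Big]\ge1-CN_A^{1/(2k-1)}N_B^{-1/2}.$$

The blocks $\sqrt{N_B}\,\tilde\Phi_z$ of a Haar state are nearly independent Gaussian vectors. We replace the Gaussian by a distribution that shares its first $k-1$ moment operators but lies close to $o(N_A^k)$ complex lines. The $k$-th tensor powers of these lines span a vanishing fraction of the symmetric subspace, which gives the distinguishing measurement.

The lines come from characters on a generalized Sidon set, a known source of designs [8, 9]. These characters have constant modulus, so their amplitudes are far from Gaussian. We sum many of them in each coordinate, which makes the higher cumulants small, and cancel those cumulants exactly with weak independent noise. Hidden phases then play the role of the hidden sign in Ref. [3]. SM E contains the proof.

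**An error floor at every order** — For $t\ge2k$, define

$$\gamma=\begin{cases}m-k+\tfrac12,& k\le m\le 2k,\\[2pt] (m+1)/2,& m\ge2k.\end{cases}$$

**Theorem 2.** *For all $k\ge2$, $t\ge2k$, $n_A$ and $n_B$, there is an exact $t$-design such that*

$$\Pr_\Phi\big[\delta_k(\Phi)\ge cN_A^{-\gamma}\big]\ge1-CN_A^{\gamma}N_B^{-1/2}.$$

This has two consequences for Ref. [3]. Its high-probability bound $k/N_A^\alpha$ for $2k$-designs, stated for $\alpha<1/2$, cannot be extended to any $\alpha>1/2$. Also, its counterexample theorem at fixed $N_A$ remains true for $k\geq2$ with $2k-1$ replaced by any fixed order.

The proof, in SM F, uses two constructions. For $m\ge2k$, we tilt the Gaussian by the product of a function of the radius and a function of the direction. For $m<2k$ the error is larger, and we return to Sidon sets. We mix coordinates so that the norm of a block depends on its phases. The leading error is then a random matrix supported on additive relations among $2m+2$ elements of the set. Counting these relations controls its singular values.

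**The floor is achievable** — No exact design does worse, provided the bath is large enough.

**Theorem 3.** *Let $k\ge2$, $t\ge2k$ and $n_B\ge(t+1)n_A$. Every exact $t$-design satisfies*

$$\mathbb E_\Phi\,\delta_k(\Phi)\le CN_A^{-\gamma}.$$

For example, at $k=2$ the three theorems give the following worst-case orders.

| $t$ | $\le3$ | $4,5$ | $6,7$ | $8,9$ | $10,11$ | $12,13$ |
|---|---|---|---|---|---|---|
| error | $2-o(1)$ | $N_A^{-1/2}$ | $N_A^{-3/2}$ | $N_A^{-5/2}$ | $N_A^{-3}$ | $N_A^{-7/2}$ |

In SM C we split a test observable into harmonics of degrees $l\le k$ and expand the normalization separately for each. The Taylor remainder has size $N_A^{-(m-l+1)/2}$. It multiplies a harmonic whose variance over the outcomes is at most of order $N_A^{l-\min(m,2l)}$. For $l=k$, this variance bound reaches its Haar order at $m=2k$ and then stops improving. That is the source of the second threshold.

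**Discussion** — For fixed orders and a large bath, these results determine the worst-case accuracy of deep thermalization from exact designs, up to constants. They also show that, on a subsystem of fixed size, convergence to Haar cannot be deduced from any fixed number of global moments.

We have not determined the constants or treated orders that grow with $N_A$. Theorem 3 may hold for smaller baths. Our examples are adapted to the bipartition and the measurement basis, and we do not claim that they can be prepared efficiently. It would be interesting to know whether local dynamics can produce comparable correlations between projected states and their probabilities.

# Supplemental Materials

We write $d=N_A$ and $\rho_{\rm Haar}=\rho^{(k)}_{\rm Haar}$. "Large $d$" means larger than a constant depending on $k$ and $t$.

## Appendix A: Facts about Gaussian designs

For $v\in\mathbb C^d$, put $s=\|v\|^2$, $\psi=v/\|v\|$ and $x=\sqrt d\,(s-1)$. For a probability measure $\mu$ on $\mathbb C^d$ with finite moments, define

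$$M_j(\mu)=\mathbb E_\mu(|v\rangle\langle v|)^{\otimes j},\qquad A(\mu)=\mathbb E_\mu\big[s\,(|\psi\rangle\langle\psi|)^{\otimes k}\big].$$

The point $v=0$ contributes zero to $A(\mu)$. Let $\mu_\Phi$ be the empirical measure of the $N_B$ vectors $\sqrt{N_B}\,\tilde\Phi_z$. Then $\mathbb E_{\mu_\Phi}s=1$ and $\delta_k(\Phi)=\|A(\mu_\Phi)-\rho_{\rm Haar}\|_1$.

Let $\mathsf G=\mathcal{CN}(0,\mathbb I/d)$. Under $\mathsf G$, the direction $\psi$ is Haar-random and independent of $s$, so $A(\mathsf G)=\rho_{\rm Haar}$. The variable $s$ is the average of $d$ independent unit exponentials. Hence $\mathbb E_{\mathsf G}s^j\le j!$, and each moment of $x$ converges to the standard normal moment as $d\to\infty$.

Call $\mu$ a *Gaussian $j$-design* if it is invariant under $v\mapsto e^{i\theta}v$ and $M_i(\mu)=M_i(\mathsf G)$ for all $i\le j$. A unitarily invariant measure is a Gaussian $j$-design exactly when its first $j$ moments of $s$ agree with those of $\mathsf G$.

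The next lemma combines the multiplicity argument of Ref. [3] with the usual reweighting from Gaussian to spherical designs (see, e.g., Ref. [10]).

**Lemma 4.** *Let $t\ge2$, and let $\mu_h$ be Gaussian $m$-designs indexed by a random label $h$. Suppose that $\mathbb E_h\mu_h$ is a Gaussian $2t$-design and that $\|A(\mu_h)-\rho_{\rm Haar}\|_1\ge\delta_0$ for every $h$. Then there is an exact global $t$-design with*

$$\Pr[\delta_k(\Phi)<\delta_0-\varepsilon]\le C\varepsilon^{-1}N_B^{-1/2}\qquad\text{for all }\varepsilon>0.$$

*Proof.* Draw $h$, draw vectors $v_z$ independently from $\mu_h$, and put $V=\sum_zv_z\otimes|z\rangle$. Conditional on $h$, the expectation of an entry of $(|V\rangle\langle V|)^{\otimes t}$ factorizes over $z$. By phase invariance it vanishes unless each $z$ occurs the same number $t_z$ of times in kets and bras. In that case it is a product of entries of the operators $M_{t_z}(\mu_h)$.

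Since $\sum_zt_z\le2m+1$, at most one $t_z$ exceeds $m$. All other factors have their Gaussian values for every $h$. Averaging over $h$ gives the remaining factor its Gaussian value too. Thus $\mathbb E(|V\rangle\langle V|)^{\otimes t}$ is proportional to the symmetric projector.

Put $\sigma=\|V\|^2/N_B$ and reweight the joint law by $\sigma^t/\mathbb E\sigma^t$. Under the new law, $\Phi=V/\|V\|$ is an exact $t$-design.

Let $\hat A=N_B^{-1}\sum_zs_z(|\psi_z\rangle\langle\psi_z|)^{\otimes k}=\sigma A(\mu_\Phi)$. Testing against $X_h=\operatorname{sgn}(A(\mu_h)-\rho_{\rm Haar})$ gives

$$\delta_k(\Phi)\ge\delta_0-Z,\qquad Z=|\sigma-1|+\big|\operatorname{tr}X_h(\hat A-A(\mu_h))\big|.$$

Before reweighting, conditional independence gives $\mathbb EZ^2\le4\,\mathbb Es^2/N_B\le8/N_B$. Jensen's inequality gives $\mathbb E\sigma^t\ge1$ and $\mathbb E\sigma^{2t}\le\mathbb Es^{2t}\le(2t)!$. By Cauchy–Schwarz, the reweighted mean of $Z$ is at most $\sqrt{8(2t)!/N_B}$. Apply Markov's inequality. ∎

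**Fact 5.** *Fix $q$, and let $\lambda$ be the unit exponential or the standard normal law. There are a finite subset of its support and a number $\tau>0$ with the following property. Any $q$ numbers within $\tau$ of the first $q$ moments of $\lambda$ are the moments of a probability measure on that set.*

*Proof.* Gauss quadrature with $q+1$ nodes has strictly positive weights and reproduces the moments of orders $0,\dots,q$. The Vandermonde matrix of the nodes is invertible. Small changes of the moments therefore give small changes of the weights, which stay positive. ∎

## Appendix B: Facts about harmonic operators

For an operator $X$ supported on $\mathrm{Sym}^l(\mathbb C^d)$, write $f_X(v)=\langle v|^{\otimes l}X|v\rangle^{\otimes l}$. This polynomial determines $X$. For $l\geq1$, call $X$ *harmonic* if its partial trace over one factor vanishes. In that case $f_X$ has Haar mean zero.

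**Lemma 6.** *For every $X$ on $\mathrm{Sym}^k(\mathbb C^d)$ there are harmonic $X_l$ on $\mathrm{Sym}^l(\mathbb C^d)$, with $\|X_l\|_\infty\le C\|X\|_\infty$, such that on unit vectors*

$$f_X=\operatorname{tr}(X\rho_{\rm Haar})+\sum_{l=1}^kf_{X_l}.$$

*Proof.* We track norms in the classical formula for harmonic projection. Let $\Delta=\sum_i\partial_{v_i}\partial_{\bar v_i}$. In degree $l$ we have $\Delta f_X=l^2f_{\operatorname{tr}_1X}$ and $\|\operatorname{tr}_1X\|_\infty\le d\|X\|_\infty$. Multiplication by $s$ replaces $X$ by the compression of $X\otimes\mathbb I$ to the symmetric subspace, so it does not increase the norm.

For $f$ of bidegree $(l,l)$,

$$\Delta(s^if)=i(d+2l+i-1)s^{i-1}f+s^i\Delta f.$$

Set $c_0=1$ and $c_i=-c_{i-1}/[i(d+2k-i-1)]$, so that $|c_i|\le d^{-i}$ for $i\le k$. The identity shows that $\Delta$ annihilates $\sum_{i=0}^kc_is^i\Delta^if_X$. This sum is therefore $f_{X_k}$ for a harmonic $X_k$. Moreover, $f_X-f_{X_k}=sf_{X'}$ with $X'$ of degree $k-1$. Both $X_k$ and $X'$ have norm at most $C\|X\|_\infty$. Induct on the degree, and identify the constant term by taking the Haar mean. ∎

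Put $e_j(\mu)=\|M_j(\mu)-M_j(\mathsf G)\|_2$. The following lemma bounds the variance of a degree-$l$ harmonic even when fewer than $2l$ moments are known. It uses partially transposed moments, which also underlie the Welch bounds of Ref. [11].

**Lemma 7.** *If $X$ is harmonic of degree $l$ and $l\le j\le2l$, then every $\mu$ satisfies*

$$\mathbb E_\mu\big[s^j|f_X(\psi)|^2\big]\le\big(l!\,(j-l)!\,d^{-j}+e_j(\mu)\big)\|X\|_2^2.$$

*Proof.* Let $Y(v)=(\langle v|^{\otimes(j-l)}\otimes\mathbb I)X|v\rangle^{\otimes l}$. Cauchy–Schwarz gives $s^j|f_X(\psi)|^2\le\|Y(v)\|^2$.

In the Wick expansion of $\mathbb E_{\mathsf G}\|Y\|^2$, any contraction within $Y$ or within $\bar Y$ is a partial trace of $X$ and vanishes. Each of the remaining $l!(j-l)!$ pairings contributes $d^{-j}\|X\|_2^2$.

To compare $\mu$ with $\mathsf G$, write $Y=\tilde X(v^{\otimes l}\otimes\bar v^{\otimes(j-l)})$, where $\tilde X$ is a rearrangement of the entries of $X$. Then $\mathbb E_\mu\|Y\|^2$ is the trace of $\tilde X^\dagger\tilde X$ against a partial transpose of $M_j(\mu)$. Partial transposition preserves the 2-norm, and $\|\tilde X^\dagger\tilde X\|_2\le\|X\|_2^2$. ∎

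Let $P_{l,r}$ be the Taylor polynomial of order $r-1$ of $s^{1-l}$ at $s=1$, and put $R_{l,r}=s-s^lP_{l,r}$. This polynomial has degree at most $l+r-1$ and is divisible by $(s-1)^r$. For $1\le l\le k$ and $1\le r\le m+1$, it follows that

$$R_{l,r}(s)^2\le C\sum_{i=r}^{l+r-1}(s-1)^{2i}.\tag{B1}$$

**Corollary 8.** *For such $l,r$, for $l\le j\le2l$, and for harmonic $X$ of degree $l$ with $\|X\|_\infty\le1$,*

$$\big|\mathbb E_\mu[sf_X(\psi)-P_{l,r}(s)f_X(v)]\big|\le C\mu(s<\tfrac12)+Cd^{l/2}\big(\mathbb E_\mu R_{l,r}^2\big)^{1/2}\big(d^{-j}+e_j(\mu)\big)^{1/2}.$$

*Proof.* The integrand is $R_{l,r}(s)f_X(\psi)$, which is bounded on $s<1/2$. On $s\ge1/2$, use $1\le(2s)^j$, Cauchy–Schwarz, Lemma 7 and $\|X\|_2\le d^{l/2}$. ∎

*Remark.* In the example of Ref. [3], the large-bath error operator is $\pm\frac12\mathbb E_{\rm Haar}[p(\psi)(|\psi\rangle\langle\psi|)^{\otimes k}]$. There $|p|\le1$, and $p$ is orthogonal to every $f_X$ of degree below $k$. Only $X_k$ in Lemma 6 contributes. Lemma 7 with $\mu=\mathsf G$ and $j=2k$ then bounds the trace norm by $Cd^{-k/2}$.

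## Appendix C: Proof of Theorem 3

**Lemma 9.** *If $\Phi$ is drawn from an exact $t$-design and $1\le j\le m$, then*

$$\mathbb E_\Phi\mathbb E_{\mu_\Phi}(s-1)^{2j}\le Cd^{-j},\qquad\mathbb E_\Phi\,e_j(\mu_\Phi)^2\le C/N_B.$$

*Proof.* Both quantities being averaged are polynomials of degree at most $2m\le t$ in $|\Phi\rangle\langle\Phi|$. We may thus take $\Phi$ to be Haar-random. Realize it by normalizing $\sum_zg_z\otimes|z\rangle$, with independent $g_z\sim\mathsf G$. Then $\sigma=N_B^{-1}\sum_z\|g_z\|^2$ is independent of $\Phi$, and $g_z=\sqrt{\sigma N_B}\,\tilde\Phi_z$.

It follows that $N_Bq_z=\mathbb E[\|g_z\|^2\mid\Phi]$. Conditional Jensen gives the first bound.

Similarly, $M_j(\mu_\Phi)=\mathbb E[\hat M\mid\Phi]/\mathbb E\sigma^j$, where $\hat M=N_B^{-1}\sum_z(|g_z\rangle\langle g_z|)^{\otimes j}$. Independence gives $\mathbb E\|\hat M-M_j(\mathsf G)\|_2^2\le(2j)!/N_B$. Also $1\le\mathbb E\sigma^j\le1+C/N_B$ and $\|M_j(\mathsf G)\|_2\le j!$. Conditional Jensen now gives the second bound. ∎

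*Proof of Theorem 3.* By trace-norm duality and Lemma 6,

$$\delta_k(\Phi)\le C\sum_{l=1}^k\sup_X\big|\mathbb E_{\mu_\Phi}[sf_X(\psi)]\big|,$$

where $X$ ranges over harmonic operators of degree $l$ with $\|X\|_\infty\le1$. Fix $l$, and take $r=m-l+1$ and $j=\min(m,2l)$ in Corollary 8.

*The polynomial term.* The quantity $\mathbb E_{\mu_\Phi}[P_{l,r}(s)f_X(v)]$ is a fixed linear combination of

$$\operatorname{tr}\big[(X\otimes\mathbb I^{\otimes i})M_{l+i}(\mu_\Phi)\big],\qquad0\le i\le m-l.$$

Each trace vanishes if $\mu_\Phi$ is replaced by $\mathsf G$. Uniformly in $X$, the combination is therefore at most $Cd^{m/2}\sum_{i=1}^me_i(\mu_\Phi)$ in modulus. Since $N_B\ge d^{2m+1}$, Lemma 9 bounds the mean of this expression by $Cd^{-(m+1)/2}$.

*The remainder.* Lemma 9, Markov's inequality and (B1) give

$$\mathbb E_\Phi\,\mu_\Phi(s<\tfrac12)\le Cd^{-m},\qquad\mathbb E_\Phi\mathbb E_{\mu_\Phi}R_{l,r}^2\le Cd^{-r},\qquad\mathbb E_\Phi e_j(\mu_\Phi)\le Cd^{-j}.$$

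The bound in Corollary 8 does not depend on $X$. By Cauchy–Schwarz, its mean is at most $Cd^{-m}+Cd^{-(r+j-l)/2}$. Finally, $m\ge(m+1)/2\ge\gamma$ and

$$\frac{r+j-l}2=\min\Big\{m-l+\frac12,\ \frac{m+1}2\Big\}\ge\gamma.\qquad∎$$

## Appendix D: Facts about Sidon phases

Given $D\ge m$, choose a prime $p$ with $D<p\le2D$. For $i\in[D]$, let $b_i=(i,i^2,\dots,i^m)\in\mathbb F_p^m$. For a multiset $S$, write $b(S)=\sum_{i\in S}b_i$. Since $p>m$, Newton's identities give

$$|S|=|T|\le m\ \text{ and }\ b(S)=b(T)\quad\Longrightarrow\quad S=T.\tag{D1}$$

Draw $\theta\in[0,2\pi)$ and $\chi\in\mathbb F_p^m$ independently and uniformly. Define the *Sidon phases* $\xi_j=\exp(\mathrm i\theta+2\pi\mathrm i\,\chi\cdot b_j/p)$. Writing $\xi_S=\prod_{j\in S}\xi_j$, we have

$$\mathbb E\,\xi_S\bar\xi_T=\mathbf 1\big[|S|=|T|,\ b(S)=b(T)\big].\tag{D2}$$

For $|S|,|T|\le m$, these are the moments of independent uniform phases.

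**Lemma 10.** *There is $c_*>0$, depending only on $t$, with the following property. Let $L\ge1$ be an integer and let $0<a<1$ satisfy $a^2\le c_*(1-a^2)\sqrt L$. Then there is a phase-invariant complex variable $\eta$, with $\mathbb E|\eta|^2=1$ and $|\eta|\le C$, such that*

$$\mathbb E\Big|\frac a{\sqrt L}\sum_{l=1}^L\zeta_l+\sqrt{1-a^2}\,\eta\Big|^{2j}=j!\qquad(j\le2t).$$

*Here the $\zeta_l$ are uniform phases, independent of each other and of $\eta$.*

*Proof.* For a phase-invariant variable $y$, define the formal series $F_y(u)=\sum_j\mathbb E|y|^{2j}u^j/(j!)^2$. For independent phase-invariant $y,y'$,

$$\mathbb E|y+y'|^{2j}=\sum_i\binom ji^2\,\mathbb E|y|^{2i}\,\mathbb E|y'|^{2(j-i)},$$

so $F_{y+y'}=F_yF_{y'}$. The target series is $e^u$. Write $\log F_\zeta(u)=u+\sum_{j\ge2}\kappa_ju^j$. The requirement on $\eta$ becomes

$$\log F_\eta(u)=u-\sum_{j=2}^{2t}\kappa_jL\Big(\frac{a^2}{(1-a^2)L}\Big)^ju^j\pmod{u^{2t+1}}.$$

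For $j\ge2$, the coefficient of $u^j$ has modulus at most $|\kappa_j|c_*^j$. For small $c_*$, the required moments of $|\eta|^2$ are thus within $\tau$ of the exponential moments, and the first equals $1$. Fact 5 supplies $|\eta|$. Give it an independent uniform phase. ∎

Take $D=Ld\ge m$ and index the Sidon phases by $[d]\times[L]$. For fixed phases $\omega_{i,l}$ and independent copies $\eta_i$ of $\eta$, define $y\in\mathbb C^d$ by

$$y_i=\frac a{\sqrt L}\sum_{l=1}^L\omega_{i,l}\,\xi_{i,l}+\sqrt{1-a^2}\,\eta_i.\tag{D3}$$

**Lemma 11.** *For every $\omega$, the law of $y/\sqrt d$ is a Gaussian $m$-design. Its average over independent uniform $\omega_{i,l}$ is a Gaussian $2t$-design.*

*Proof.* For uniform $\omega$, the products $\omega_{i,l}\xi_{i,l}$ are independent uniform phases. The $y_i$ are then independent and phase-invariant, so Lemma 10 gives the second claim.

For fixed $\omega$, the law of $y$ is invariant under a global phase. A monomial of bidegree $(j,j)$ in $y$, with $j\le m$, involves only products $\xi_S\bar\xi_T$ with $|S|,|T|\le m$. Its mean is unchanged if $\xi$ is replaced by independent uniform phases, which returns us to the previous case. ∎

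## Appendix E: Proof of Theorem 1

Take $t=2k-1$, so $m=k-1$. For bounded $d$ the statement is trivial after enlarging $C$. For large $d$, use (D3) with

$$L=\lceil d^{2/(2k-1)}\rceil,\qquad1-a^2=\frac1{c_*\sqrt L}.$$

Let $\mu_\omega$ be the law of $v=y/\sqrt d$, and fix $\omega$. The first term of (D3), viewed as a vector, lies on a complex line $\mathbb Cw_\chi$ that depends only on $\chi$. Take $\|w_\chi\|=1$, and let $\Pi$ project onto the span of the vectors $w_\chi^{\otimes k}$. There are at most $(2Ld)^{k-1}$ values of $\chi$, so

$$\operatorname{tr}(\Pi\rho_{\rm Haar})\le\frac{k!\,(2Ld)^{k-1}}{d^k}\le Cd^{-1/(2k-1)}.$$

On the other hand,

$$s\big(1-f_\Pi(\psi)\big)\le ks\big(1-|\langle w_\chi|\psi\rangle|^2\big)=k\operatorname{dist}(v,\mathbb Cw_\chi)^2\le k(1-a^2)\frac{\|\eta\|^2}d.$$

Taking expectations gives $\operatorname{tr}(\Pi A(\mu_\omega))\ge1-k(1-a^2)\ge1-Cd^{-1/(2k-1)}$. Testing against $2\Pi-\mathbb I$ shows that, for every $\omega$,

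$$\|A(\mu_\omega)-\rho_{\rm Haar}\|_1\ge2-Cd^{-1/(2k-1)}.$$

By Lemma 11 we may apply Lemma 4 with $h=\omega$ and $\varepsilon=d^{-1/(2k-1)}$. ∎

## Appendix F: Proof of Theorem 2

It suffices to satisfy the hypotheses of Lemma 4 with $\delta_0=cd^{-\gamma}$, and then take $\varepsilon=\delta_0/2$.

### 1. Correlating radius and direction

We first obtain $\delta_0=cd^{-(m+1)/2}$ for all $m\ge2$ and $n_A\ge1$. This proves the theorem for $m\ge2k$. It also covers bounded $d$ when $k\le m<2k$.

Let $O=|0\rangle\langle1|\otimes\mathbb I$ act on the first qubit of $A$, and write $\langle O\rangle=\langle\psi|O|\psi\rangle$. Outside a Haar-null set, define

$$\varphi(\psi)=\operatorname{Re}\big(\langle O\rangle^2\big)/|\langle O\rangle|^2.$$

A phase rotation of the first qubit multiplies $\langle O\rangle$ by $e^{i\alpha}$. It multiplies each entry of $|\psi\rangle\langle\psi|$ by $1$ or $e^{\pm i\alpha}$. Averaging over $\alpha$ gives the Haar expectations

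$$\mathbb E\varphi=0,\qquad\mathbb E\,\varphi|\psi\rangle\langle\psi|=0,\qquad\mathbb E\,\varphi\langle O\rangle^2=\tfrac12\mathbb E|\langle O\rangle|^2=\frac1{4(d+1)}.\tag{F1}$$

Let $\beta$ be the distance from $s$ to the real span of $s^2,\dots,s^m$, in $L^1$ of the Gaussian law of $s$. By Hahn–Banach there is a real function $w$ with

$$|w|\le1,\qquad\mathbb E_{\mathsf G}[w(s)s]=\beta,\qquad\mathbb E_{\mathsf G}[w(s)s^j]=0\quad(2\le j\le m).$$

Define $\mu_\pm=(1\pm w(s)\varphi(\psi))\,\mathsf G$. The change in $M_j$ is a radial mean times an angular mean. The angular mean vanishes for $j=0,1$, and the radial mean vanishes for $2\le j\le m$. Thus $\mu_\pm$ are Gaussian $m$-designs whose average is $\mathsf G$. Testing against $O\otimes O\otimes\mathbb I^{\otimes(k-2)}$ and using (F1) gives

$$\|A(\mu_\pm)-\rho_{\rm Haar}\|_1\ge\frac\beta{4(d+1)}.$$

It remains to bound $\beta$. Any difference $s-\sum_{j=2}^mc_js^j$ equals $sP(x)$, where $\deg P\le m-1$ and $P(-\sqrt d)=1$. Some coefficient of $P$ therefore has modulus at least $d^{-(m-1)/2}/m$.

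On $0\le x\le1$ we have $1\le s\le2$. By Stirling's bound, the density of $x$ there is

$$\frac{d^{d-1/2}s^{d-1}e^{-ds}}{\Gamma(d)}\ge\frac{e^{d(\ln s-s+1)}}{es}\ge\tfrac12e^{-3/2}.$$

Equivalence of norms on polynomials of degree at most $m-1$ now gives

$$\mathbb E_{\mathsf G}|sP(x)|\ge c\int_0^1|P(x)|\,dx\ge cd^{-(m-1)/2}.$$

Hence $\beta\ge cd^{-(m-1)/2}$, as required.

### 2. A random matrix of additive relations

From now on, $k\le m<2k$ and $d$ is large. Put $r=m-k+1$, so that $\gamma=r-\frac12$. Use the Sidon phases with $D=d$.

Partition $[d]$ into four sets $I_1,\dots,I_4$ of size $d/4$. Let $\Omega$ be an $I_4\times I_3$ matrix of independent uniform phases. For $k$-element sets $S\subset I_1$ and $T\subset I_2$, define

$$\Lambda_{S,T}=\mathbb E_\xi\Big[\xi_S\bar\xi_T\Big(\sum_{i\in I_3,\,i'\in I_4}\Omega_{i'i}\,\bar\xi_{i'}\xi_i\Big)^r\Big].$$

**Lemma 12.** *For some partition, $\mathbb E_\Omega\|\Lambda\|_1\ge cd^{\,k+(r+1)/2}$.*

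*Proof.* Let $J$ be a multiset of $r$ pairs in $I_3\times I_4$. Call $(S,J,T)$ a *link* if

$$b(S)+\sum_{(i,i')\in J}b_i=b(T)+\sum_{(i,i')\in J}b_{i'}.\tag{F2}$$

Each side has $m+1$ summands. By (D2), $\Lambda_{S,T}=\sum_Jc_J\Omega_J$, summed over links $(S,J,T)$. Here $c_J\in[1,r!]$ is a multinomial coefficient, and the monomials $\Omega_J=\prod_{(i,i')\in J}\Omega_{i'i}$ are orthonormal.

*Second moment.* By Cauchy–Schwarz, the equation

$$b_{i_0}+\dots+b_{i_m}=b_{j_0}+\dots+b_{j_m}$$

has at least $d^{2m+2}/p^m\ge2^{-m}d^{m+2}$ ordered solutions in $[d]$.

Only $\mathcal O(d^{m+1})$ of these repeat an index. If an index occurs on both sides, cancelling it and using (D1) shows that one side is a permutation of the other. If an index repeats within one side, that side has $\mathcal O(d^m)$ choices. After one index on the other side is chosen, (D1) determines the rest up to order.

A uniformly random partition into four equal parts puts $2m+2$ distinct indices in prescribed parts with probability at least $c$. Solutions whose indices fall as in (F2) give links, and each link arises from $\mathcal O(1)$ ordered solutions. Some partition therefore has at least $cd^{m+2}$ links. For this partition,

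$$\mathbb E\|\Lambda\|_2^2\ge cd^{\,k+r+1}.\tag{F3}$$

*Fourth moment.* By (D1), one side of (F2) together with one index of the other side determines a link up to $\mathcal O(1)$ choices. This gives two counting rules.

1. A given $S$, or a given $T$, lies in $\mathcal O(d^{r+1})$ links.
2. If $u\ge1$ pairs of $J$ are also prescribed, the number is $\mathcal O(d^{r-u})$.

Expand $\|\Lambda\|_4^4=\operatorname{tr}(\Lambda\Lambda^\dagger)^2$. A term with nonzero mean consists of four links

$$(S,J_1,T),\quad(S',J_2,T),\quad(S',J_3,T'),\quad(S,J_4,T')$$

with $J_1+J_3=J_2+J_4$ as multisets. The first link has $\mathcal O(d^{k+r+1})$ choices. We can split $J_1=J'+J''$ with $J'\subset J_2$ and $J''\subset J_4$, and there are $\mathcal O(1)$ possible splittings.

If both parts are nonempty, rule 2 leaves $\mathcal O(d^{r-|J'|}d^{r-|J''|})=\mathcal O(d^r)$ choices for the second and fourth links. If one part is empty, the two rules leave $\mathcal O(d^{r+1})$ choices. The third link is then determined. Thus

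$$\mathbb E\|\Lambda\|_4^4\le Cd^{\,k+2r+2}.\tag{F4}$$

Hölder's inequality, applied jointly to the singular values and the expectation, gives

$$\mathbb E\|\Lambda\|_1\ge\frac{(\mathbb E\|\Lambda\|_2^2)^{3/2}}{(\mathbb E\|\Lambda\|_4^4)^{1/2}}.$$

Substituting (F3) and (F4) proves the lemma. ∎

### 3. Placing the matrix in the projected moment

Fix the partition from Lemma 12. Take $y$ from (D3) with $L=1$, $\omega=1$ and a sufficiently small constant $a$. Denote its four blocks by $y^1,\dots,y^4$.

For an absolute constant $C_0$, we have $\|\Omega\|_\infty\le C_0\sqrt d$ except with probability at most $4e^{-d/4}$. This is Theorem 4.4.5 of Ref. [12], applied to the real and imaginary parts. Put $K=\Omega/(C_0\sqrt d)$ when this bound holds, and $K=0$ otherwise.

Let $H=(\mathbb I-KK^\dagger)^{1/2}$, and let $g,g'$ be independent standard complex Gaussian vectors in $\mathbb C^{d/4}$. For fixed $K$, let $\mu_K$ be the law of

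$$v=\frac1{\sqrt d}\Big(y^1,\ y^2,\ \frac{y^4+Ky^3+Hg}{\sqrt2},\ g'\Big).\tag{F5}$$

We have $\sqrt d\,v=W(y,g,g')$ for a matrix $W$ with $WW^\dagger=\mathbb I_d$. By Lemma 11, every $\mu_K$ is therefore a Gaussian $m$-design.

**Lemma 13.** *For large $d$,*

$$\mathbb E_K\mathbb E_{\mu_K}x^{2t}\le C,\qquad\mathbb E_K\|A(\mu_K)-\rho_{\rm Haar}\|_1\ge cd^{-\gamma}.$$

*Proof. The radius.* Multiply each block $y^i$ by an independent uniformly random diagonal unitary $D_i$. The effect on $s$ is the same as replacing $(K,g)$ by $(D_4^\dagger KD_3,D_4^\dagger g)$, which preserves their joint law. After averaging over $K$, we may thus compute the law of $s$ with the Sidon phases replaced by independent ones.

The vector $Y=(y,g,g')$ then has independent centered coordinates of unit variance, with moments of order $4t$ bounded by $C$. For any such vector and any deterministic matrix $M$, Lemma B.26 of Ref. [13] gives

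$$\mathbb E|Y^\dagger MY-\operatorname{tr}M|^{2t}\le C\|M\|_2^{2t}.$$

Condition on $K$ and take $M=W^\dagger W$, a projector of rank $d$. This proves the first bound.

*Reduction to a polynomial.* For $S,T$ as above, define

$$Q_K[f]_{S,T}=\mathbb E_{\mu_K}[f(s)\,v_S\bar v_T],\qquad v_S=\prod_{i\in S}v_i.$$

Let $|S\rangle$ be the normalized symmetrization of the basis vectors indexed by $S$. The block of $A(\mu_K)-\rho_{\rm Haar}$ between the vectors $|S\rangle$ and $|T\rangle$ is $k!\,Q_K[s^{1-k}]$. Hence

$$\|A(\mu_K)-\rho_{\rm Haar}\|_1\ge\|Q_K[s^{1-k}]\|_1.\tag{F6}$$

Every linear combination of the operators $|T\rangle\langle S|$ is harmonic, since $I_1$ and $I_2$ are disjoint. Apply Corollary 8 to these operators, with $l=k$, $j=m$ and $r+1$ in place of $r$. Here $e_m(\mu_K)=0$. Trace-norm duality, (B1) and the radial bound give

$$\mathbb E_K\big\|Q_K[s^{1-k}]-Q_K[P_{k,r+1}]\big\|_1\le Cd^{-t}+Cd^{(k-m)/2}d^{-(r+1)/2}\le Cd^{-r}.\tag{F7}$$

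For $i<r$, the entries of $Q_K[s^i]$ are moments of order $k+i\le m$. They equal their Gaussian values, which are zero. Therefore

$$Q_K[P_{k,r+1}]=\binom{1-k}rQ_K[s^r].\tag{F8}$$

The coefficient is nonzero because $k\ge2$.

*The leading term.* Replace $K$ by $e^{i\alpha}K$ in (F5), which leaves $H$ unchanged. The coefficient of $e^{ir\alpha}$ in $s^r$ is

$$(2d)^{-r}\langle y^4+Hg\,|\,Ky^3\rangle^r.$$

After multiplication by $v_S\bar v_T$, each $g_i$ and each $\eta_i$ occurs either only conjugated or only unconjugated. These variables are independent and phase-invariant, so averaging over them amounts to setting them to zero. When $K\ne0$, the $r$-th Fourier coefficient of $\alpha\mapsto Q_{e^{i\alpha}K}[s^r]$ is thus

$$a^{2m+2}\,d^{-k}(2d)^{-r}(C_0\sqrt d)^{-r}\,\Lambda.$$

The norm of a Fourier coefficient is at most the mean norm of the function, and $e^{i\alpha}K$ has the same law as $K$. The event $K=0$ contributes exponentially little to $\mathbb E\|\Lambda\|_1$, because $\|\Lambda\|_1\le d^C$ always. Lemma 12 now gives

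$$\mathbb E_K\|Q_K[s^r]\|_1\ge cd^{-k-3r/2}\,d^{\,k+(r+1)/2}=cd^{-r+1/2}.$$

For large $d$ this dominates the error in (F7). Equations (F6) and (F8) give the second bound. ∎

### 4. Correcting the radial moments

Put $u(K)=1+\mathbb E_{\mu_K}x^{2t}$. Comparing the two expectations in Lemma 13, we can fix $K$ such that

$$\|A(\mu_K)-\rho_{\rm Haar}\|_1\ge c\,u(K)\,d^{-\gamma}.$$

Let $\lambda=c'/u(K)$, where $c'\le1/2$ is a small constant. For $j\le2t$ we have $|\mathbb E_{\mu_K}x^j|\le u(K)$. For small $c'$ and large $d$, the numbers

$$\frac{\mathbb E_{\mathsf G}x^j-\lambda\,\mathbb E_{\mu_K}x^j}{1-\lambda}\qquad(1\le j\le2t)$$

are therefore within $\tau$ of the standard normal moments. By Fact 5 they are the moments of a law for $x$ on a fixed finite set. On that set, $s=1+x/\sqrt d$ is positive for large $d$. Let $\nu$ be the unitarily invariant measure with this radial law.

The first $m$ moments of $s$ are Gaussian under $\mu_K$, and hence also under $\nu$. Thus $\nu$ is a Gaussian $m$-design with $A(\nu)=\rho_{\rm Haar}$. The mixture $\mu=\lambda\mu_K+(1-\lambda)\nu$ is a Gaussian $m$-design, its first $2t$ moments of $s$ are Gaussian, and

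$$\|A(\mu)-\rho_{\rm Haar}\|_1=\lambda\|A(\mu_K)-\rho_{\rm Haar}\|_1\ge cd^{-\gamma}.$$

Finally, let $h$ be a Haar-random unitary on $A$, and let $\mu_h$ be the image of $\mu$ under $h$. Every $\mu_h$ is a Gaussian $m$-design with the same error. Their average is unitarily invariant with the correct radial moments, so it is a Gaussian $2t$-design. Lemma 4 completes the proof of Theorem 2. ∎
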